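# Strong separations of uniform inductive learners by means of a halting oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform learner receives a description of a class of recursive functions and has to learn that class. Zilles has shown that the classical inference types are strongly separated in this model: one fixed set of descriptions, each representing a single function, can be added to any learnable collection so that learnability survives for one type and is lost for another.

This paper gives a short and complete proof of that theorem, for all pairs of types, and of its two companion theorems. The main tool is a lemma which turns an oracle computation of finitely many recursive functions into a description of exactly these functions. Each separation then reduces to a simple rule for extending finite strings. The separating sets obtained are even recursive.

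## 1 Introduction

In Gold's model of inductive inference [6], a machine reads the values of a recursive function and tries to find a program for it. Different success criteria lead to different *inference types*. In *uniform learning* one machine has to handle many target classes. It is told which class is meant by a *description*, namely a program for a numbering whose total members form the class.

Suppose that some class is learnable according to a type $I$, but not according to a type $J$. The main theorem of Zilles [11, Theorem 24] provides a set $D^*$ of descriptions of singletons, such that adding $D^*$ to a description set preserves uniform $I$-learnability and destroys uniform $J$-learnability. Such *strong separations* had been studied for non-uniform learning by Case, Chen, and Jain [3].

The proof in [11] is written out for one pair of types, conform versus consistent learning. For the other pairs it refers to constructions in [10]. It builds a numbering in stages, starting and suspending functions while waiting for computations which may never halt. Thus one construction has to do three things at once:

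- defeat a given $J$-learner,
- make sure that exactly one total function is enumerated,
- supply the programs which an $I$-learner needs as hypotheses.

Below, the last two tasks are settled once for all types (Lemma 3). In the first task we may then use an oracle for the halting problem, so that no waiting is necessary. For instance, a consistent learner is defeated as follows. Keep appending bits on which it changes its mind. If there is no such bit, append a bit which its current hypothesis does not predict, and then the value 2 forever. Moreover, $D^*$ can be made recursive, so the conditions on unions developed in [11] are not needed beyond a case distinction.

Several ingredients are taken from earlier work. Using one fixed point per meta-learner, signalling the final hypothesis by a marker value, and using two functions against arbitrary hypothesis spaces are ideas of [11]. That paper also notes that unions with recursive sets cause no difficulty. Diagonalization by forcing mind changes or errors is classical [1,2,4,6]. Functions with one missing value, their repair from the data, and the mind change hierarchy are found in Case and Smith [4]. For the non-uniform separations concerning conformity and convergent errors see [9] and [5]. The paper [10] is cited as it is described in [11], and individual extension rules below may have counterparts there. The contribution here is Lemma 3 and the reduction of all separations to a common pattern.

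The proofs use only standard recursion theory. No result of learning theory is assumed.

## 2 Preliminaries

### 2.1 Notations

For recursion theoretic background see [7]. $K$ denotes the halting problem, and $\langle\cdot,\cdot,\cdot\rangle$ is a recursive bijective coding of triples. A *numbering*, or *hypothesis space*, is a two-place partial-recursive function $\psi$, read as the list of the functions $\psi_e=\psi(e,\cdot)$. An acceptable numbering $\tau$ is fixed.

A string $\sigma$ of length $|\sigma|$ is regarded as a function on $\{0,\dots,|\sigma|-1\}$. We write $f[n]$ for the string $f(0)\dots f(n)$ and $\sigma a^\infty$ for $\sigma$ followed by the value $a$ forever. Two partial functions *contradict* each other (*below* $y$) if they are both defined, with different values, at some argument (less than $y$). If $p$ and $q$ differ at only finitely many arguments, we write $p=^*q$.

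### 2.2 Inductive inference models

An *inductive inference machine* (IIM) is a program $N$ computing a partial function from non-empty strings to numbers or the sign '?'. If $N(\sigma)$ is undefined or equals '?', then $\psi_{N(\sigma)}$ stands for the empty function.

**Definition 1** *Let $f$ be a recursive function and suppose that $e_n=N(f[n])$ is a number for every $n$. With respect to $\psi$, the IIM $N$ learns $f$ according to*

- *$Bc^*$, if $\psi_{e_n}=^*f$ for almost all $n$;*
- *$Bc$, if $\psi_{e_n}=f$ for almost all $n$;*
- *$Ex$, if $(e_n)_{n\ge0}$ converges to a $\psi$-program for $f$.*

*The remaining types require $Ex$-learning and in addition*

- *$Cons$: $f[n]\subseteq\psi_{e_n}$ for all $n$ (consistency);*
- *$Conf$: no $\psi_{e_n}$ contradicts $f[n]$ (conformity);*
- *$Cex$: each $\psi_{e_n}$ either equals $f$ or contradicts $f$;*
- *$Total$: each $\psi_{e_n}$ is total;*
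- *$Ex_m$: $e_n\ne e_{n+1}$ for at most $m$ values of $n$. For this type only, an initial block of outputs '?' is permitted and disregarded.*

An IIM learns a class if it learns each member. The name of a type also denotes the collection of the classes learned in that sense by some IIM in some hypothesis space. $\mathbb I$ is the set of all these types. The following inclusions will serve to list the pairs which have to be separated:

$$
\begin{gathered}
Ex_m\subseteq Ex_{m+1}\subseteq Ex\subseteq Bc\subseteq Bc^*,\\
Ex_0\subseteq Total\subseteq Cons\subseteq Conf\subseteq Ex,\qquad Total\subseteq Cex\subseteq Ex .
\end{gathered}\tag{1}
$$

Except for $Total\subseteq Cons$, they are immediate once hypotheses are translated into $\tau$ and '?' is replaced, where necessary, by a program for $0^\infty$.

For the remaining inclusion let $Z(\rho)$ be a $\tau$-program for $\rho0^\infty$, computed after deleting the trailing zeros of $\rho$. Given $N$, let the IIM $N'$ on input $\rho$ compute $\tau_{N(\rho)}(x)$ for all $x<|\rho|$. It returns $N(\rho)$ if these values agree with $\rho$, and $Z(\rho)$ otherwise. Then, with respect to $\tau$,

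$$N' \text{ is a } Cons\text{-learner for every function which } N \text{ learns according to } Total. \tag{2}$$

## 3 The model of uniform learning

### 3.1 Definitions

Let $(\varphi^d)_{d\ge0}$ be an acceptable numbering of all two-place partial-recursive functions. The *recursive core* of a description $d$ is the set $R_d$ of the total functions among $\varphi^d_0,\varphi^d_1,\dots$ A *meta-IIM* $M$ takes a description $d$ as an additional input. Fixing this input yields an IIM $M_d$.

**Definition 2** [11] *Let $I\in\mathbb I$. A set $D$ of descriptions belongs to $UniI$ if there is a meta-IIM $M$ such that, for all $d\in D$, $M_d$ is an $I$-learner for $R_d$ with respect to $\tau$. Replacing $\tau$ by $\varphi^d$ defines $resUniI$. Replacing $\tau$ by an arbitrary hypothesis space, which may depend on $d$, defines $extUniI$.*

### 3.2 A helpful result

In the next lemma the given functions are recursive, but only an oracle program for them is available. This suffices to describe them, and learners for them need not even change their outputs.

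**Lemma 3** *Let $F=\{f_1,\dots,f_r\}$, $r\ge1$, be a class of recursive functions. From $r$ and a program computing $(j,x)\mapsto f_j(x)$ with oracle $K$, one can compute, without an oracle, a program for a numbering $\eta$ with the following properties.*

*(1) The total functions enumerated by $\eta$ are exactly the members of $F$.*

*(2) Every $I$-learner for $F$ with respect to $\tau$ is an $I$-learner for $F$ with respect to $\eta$, provided that $I\neq Total$ or that all its hypotheses on $F$ are $\tau$-programs for members of $F$.*

*Proof.* We arrange that, for each $e$,

- (a) if $\tau_e$ is a subfunction of a member of $F$, then $\eta_e=\tau_e$;
- (b) otherwise $\eta_e$ is $\tau_e$ made undefined at one argument $x$, and $\tau_e$ contradicts every member of $F$ below $x$.

As in Shoenfield's limit lemma [8], let $f_j^s(x)$ be the result of running the given program for $s$ steps, using as oracle the part of $K$ enumerated in $s$ steps. If there is no result, let $f_j^s(x)=0$. Then $\lim_s f_j^s(x)=f_j(x)$.

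Given $e$, let $\ell(s)$ be the least $y\le s$ such that the part of $\tau_e$ computed within $s$ steps contradicts each of $f_1^s,\dots,f_r^s$ below $y$. If there is no such $y$, let $\ell(s)=s$. Call $x\geq 1$ *final* if
$$\ell(x-1)\ne\ell(x)=\ell(x+1)=\ell(x+2)=\cdots$$
Let $\eta_e(x)$ be undefined if $x$ is final, and $\eta_e(x)=\tau_e(x)$ otherwise. The non-final arguments are r. e. uniformly in $e$, so $\eta$ is a numbering.

In case (a), $\ell(s)$ tends to infinity and no argument is final. In case (b), $\ell(s)$ converges to the least $y$ such that $\tau_e$ contradicts every member of $F$ below $y$. Since $\ell(0)=0<y$, exactly one $x$ is final, and $x\ge\ell(x)=y$. So (a) and (b) hold.

Assertion (1) follows at once. For assertion (2) let $f\in F$. By (a), $\tau$-programs for members of $F$ keep their meaning in $\eta$. Since $\eta_e\subseteq\tau_e$ and $\eta_e=^*\tau_e$, conformity and correctness up to finitely many errors are preserved. Finally, $\eta_e$ can differ from $\tau_e$ only beyond the first argument at which $\tau_e$ contradicts $f$. Hence consistency with $f[n]$ and contradiction with $f$ are preserved as well. □

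## 4 A result on learning of unions

The next step passes from single opponents $N$ to description sets.

**Definition 4** *An $I$-scheme assigns to every IIM $N$ a non-empty finite class $F_N$ of recursive functions, such that the following can be computed from $N$:*

*(1) a number $r$ and a program which, with oracle $K$, computes a list $f_1,\dots,f_r$ of the members of $F_N$ (repetitions are allowed);*

*(2) an IIM $L_N$, using no oracle, which $I$-learns $F_N$ with respect to $\tau$.*

*The scheme is closed if all hypotheses of $L_N$ on $F_N$ are programs for members of $F_N$.*

**Lemma 5** *For every $I$-scheme there is a recursive set $D^*$ with the following properties.*

*(1) For each $d\in D^*$ the core $R_d$ is one of the classes $F_N$.*

*(2) For each meta-IIM $M$ there is some $d\in D^*$ with $R_d=F_{M_d}$.*

*(3) If $D\in UniI$, then $D\cup D^*\in UniI$. The same holds for $extUniI$. It also holds for $resUniI$ if $I\ne Total$ or the scheme is closed.*

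*Proof.* Let $(M^i)_{i\ge0}$ be an effective list of all meta-IIMs. Let $\eta^{i,d}$ be the numbering which Lemma 3 yields for $F_N$, where $N=M^i_d$. We use Kleene's fixed point argument. By the s-m-n theorem and padding there is a recursive function $s$ with
$$\varphi^{s(v,i)}_e=\varphi^v_{\langle v,i,e\rangle}\quad\text{and}\quad s(v,i)\ge i .$$
Choose $u$ such that $\varphi^u_{\langle v,i,e\rangle}=\eta^{i,s(v,i)}_e$ for all $v,i,e$, and put $d_i=s(u,i)$. Then $\varphi^{d_i}=\eta^{i,d_i}$. The set $D^*=\{d_i\mid i\ge0\}$ is recursive, because $d_i\ge i$. Assertions (1) and (2) follow from Lemma 3(1).

For assertion (3), a meta-IIM given $d$ looks for the least $i\le d$ with $d_i=d$. If there is one, it runs $L_N$ for $N=M^i_d$. Otherwise it runs the given meta-IIM for $D$. In the first case it learns $R_d=F_N$ with respect to $\tau$. Under the stated proviso it also does so with respect to $\varphi^d$, by Lemma 3(2). □

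## 5 Strong separation results

The following three statements imply Theorems 24, 25, and 27 of [11], respectively. In [11], $D^*$ is only claimed to be r. e., and $D$ is also assumed to be uniformly learnable according to the type to be defeated.

**Theorem 6** *Let $I,J\in\mathbb I$ with $I\setminus J\ne\emptyset$. There is a recursive set $D^*$ such that*

*(1) $R_d$ is a singleton for each $d\in D^*$;*

*(2) $D\in UniI$ implies $D\cup D^*\in UniI\setminus UniJ$;*

*(3) $D\in resUniI$ implies $D\cup D^*\in resUniI\setminus UniJ$, unless $(I,J)=(Total,Ex_m)$ for some $m$.*

**Theorem 7** *Let $m\ge0$. There is a recursive set $D^*$, describing cores of at most $m+2$ functions, such that $D\in resUniTotal$ implies $D\cup D^*\in resUniTotal\setminus extUniEx_m$.*

**Theorem 8** *Let $I,J\in\mathbb I$ with $I\setminus J\ne\emptyset$, $(I,J)\ne(Bc^*,Bc)$, and $J\notin\{Cex,Total\}$. There is a recursive set $D^*$, describing cores of at most two functions, such that $D\in extUniI$ implies $D\cup D^*\in extUniI\setminus extUniJ$.*

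By Lemma 5 it remains to find $I$-schemes in which $N$ fails to $J$-learn $F_N$. All of them follow one pattern. Fix an arbitrary IIM $N$; everything below is uniform in $N$.

*Chains.* An *extension rule* is an algorithm $S$ which, on a non-empty binary string, either diverges or returns a proper binary extension. Its *chain* is given by
$$\sigma_0=0,\qquad \sigma_{k+1}=S(\sigma_k)\,0^t,$$
where $t$ is the number of steps taken by $S$ on $\sigma_k$. The chain *ends in* $\sigma_k$ if $S(\sigma_k)$ diverges. The union $g$ of the chain is partial-recursive. Because of the $t$ zeros, it is decidable in $k$ and $x$ whether $\sigma_k$ exists and has length at most $x$. Since $|\sigma_k|>k$, the set $X$ of all lengths $|\sigma_k|$ is recursive.

*Targets.* If the chain is infinite, let $f_0=f_1=g$. If it ends in $\sigma$, let $f_0$ and $f_1$ be as in the table below. Each rule dovetails a search and returns the first string found. Here $a,b\in\{0,1\}$ and $n\ge0$. A *change* is an extension $\rho$ of $\sigma$ such that $N(\sigma)$ and $N(\rho)$ are defined and different. If $N(\sigma)$ and $N(\sigma1)$ are both defined, let $c(\sigma)=0$ if they are equal and $c(\sigma)=1$ if not. Otherwise $c(\sigma)$ is undefined.

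| $J$ | $S(\sigma)$ searches for | targets if the chain ends in $\sigma$ |
|---|---|---|
| $Cons$ | a change $\sigma a$ | $f_b=\sigma b2^\infty$ |
| $Ex$ | a change $\sigma a0^n$ | $f_b=\sigma b0^\infty$ |
| $Conf$ | a change $\sigma\,c(\sigma)\,0^n$ | $f_1=\sigma12^\infty$; $f_0=\sigma0^\infty$ if $c(\sigma)$ is defined, $f_0=f_1$ otherwise |
| $Cex$ | a proper binary extension of $\sigma$ contradicting $\tau_{N(\sigma)}$ | $f_0=f_1=\sigma2^\infty$ |
| $Bc$ | a proper binary extension of some $\sigma0^n$ contradicting $\tau_{N(\sigma0^n)}$ | $f_0=f_1=\sigma0^\infty$ |

For $J=Ex_m$ the construction for $Ex$ is cut short. If $N$ returns a number on no string $0^n$, $n\geq1$, let $f_0=f_1=0^\infty$. Otherwise start the chain for $Ex$ with the shortest such string as $\sigma_0$. If $\sigma_{m+1}$ exists, let $f_0=f_1=\sigma_{m+1}0^\infty$. If the chain ends earlier, use the targets in the table.

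*Choice of one target.* For a hypothesis space $\psi$ put $f_\psi=f_b$, where $b=1$ if the chain ends in a string $\sigma$ with $\psi_{N(\sigma)}(|\sigma|)=0$, and $b=0$ otherwise. Thus, if the chain ends in $\sigma$,

$$\psi_{N(\sigma)}\text{ does not take the value } b \text{ at } |\sigma|. \tag{3}$$

Every target is recursive, since it is either the union of an infinite chain or eventually constant. Moreover $f_0$, $f_1$, and $f_\tau$ are computable with oracle $K$, uniformly in $N$. To obtain a value at $x$, follow the chain, asking at each string whether $S$ halts, until a string longer than $x$ or the end is reached. All other case distinctions above are halting questions as well.

Let $U=\{Ex_k\mid k\ge1\}\cup\{Ex,Bc,Bc^*\}$.

**Lemma 9** *Consider the construction for one of the six types $J$ above.*

*(1) $N$ does not $J$-learn $f_\tau$ with respect to $\tau$. If $J\notin\{Cex,Bc\}$, then for every hypothesis space $\psi$, $N$ does not $J$-learn $f_\psi$ with respect to $\psi$.*

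*(2) From $N$ one can compute an IIM which learns $\{f_0,f_1\}$ with respect to $\tau$ according to each type $I$ listed here.*

| $J$ | $I$ |
|---|---|
| $Cons$ | $Conf$ and all of $U$ |
| $Ex$ | $Bc$, $Bc^*$ |
| $Conf$ | $Cex$ and all of $U$ |
| $Cex$ | $Cons$, $Conf$, and all of $U$ |
| $Bc$ | $Bc^*$ |
| $Ex_m$ | all types except $Ex_0,\dots,Ex_m$ |

*Proof.* We begin with two remarks on the first five constructions.

Firstly, assertion (1) holds if the chain is infinite. Under the first three rules $N$ does not converge on $g$. Under the other two, infinitely many of its hypotheses on $g$ contradict $g$. So, when verifying (1), we assume that the chain ends in $\sigma$.

Secondly, given a $\tau$-program for a partial function $p$ with values in $\{0,1\}$, let $L[p]$ be the following IIM. It returns this program as long as the data contain no 2. Afterwards it returns a fixed program for $\rho2^\infty$, where $\rho$ is the string preceding the first 2. It learns every function $\rho2^\infty$ with binary $\rho$, and also $p$ if $p$ is total. As it makes at most one mind change, it does so according to all types in $U$. Only the hypothesis $p$ can be wrong, so further requirements need to be checked for $p$ alone.

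*ad Cons.* If $N$ is defined on $\sigma$ and $\sigma b$, then $N(\sigma b)=N(\sigma)$, since the search fails. By (3) this hypothesis is not consistent with $\sigma b$.

The learner $L[g]$ is conform, because $g$ is a subfunction of both targets.

*ad Ex.* If $N$ is defined on all initial segments of $\sigma b0^\infty$, then it converges to $N(\sigma)$, since the search fails. By (3) this limit is wrong.

Let $p(x)=g(x)$ for $x\in X$ and $p(x)=0$ otherwise. If the chain is infinite, then $p=g$. If it ends in $\sigma$, then $p$ agrees with both targets except at $|\sigma|$. So a $Bc$-learner may return, on data $\rho$, a program which follows $\rho$ below $|\rho|$ and $p$ elsewhere.

*ad Conf.* If $c(\sigma)$ is undefined, then $N$ is undefined on an initial segment of $f_0=f_1=\sigma12^\infty$. Otherwise $c(\sigma)=0$, for else the search would find a change. Thus $N(\sigma1)=N(\sigma)$. If $b=1$, this hypothesis has the value 0 at $|\sigma|$ and so is not conform with $\sigma1$. If $b=0$, then $N$ fails on $\sigma0^\infty$ as in the case of $Ex$.

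Let $p(|\sigma_k|)=c(\sigma_k)$ for each string $\sigma_k$ of the chain, and $p(x)=0$ for $x\notin X$. A target without the value 2 equals $p$. A target $\sigma12^\infty$ contradicts $p$ at $|\sigma|+1$. So $L[p]$ is a $Cex$-learner.

*ad Cex.* The search fails only if $\tau_{N(\sigma)}\subseteq\sigma$, since any value outside the domain of $\sigma$ can be contradicted by a bit. Hence $\tau_{N(\sigma)}$ neither equals nor contradicts the target.

The learner $L[g]$ is consistent, because all data preceding the first 2 are contained in $g$.

*ad Bc.* In the same way, $\tau_{N(\sigma0^n)}\subseteq\sigma0^n$ for all $n$. So none of these hypotheses is correct.

On data of length $k$, return a program for the function $p_k$, where $p_k(x)=g(x)$ if $\sigma_k$ exists and $|\sigma_k|\le x$, and $p_k(x)=0$ otherwise. If the chain is infinite, then $p_k=^*g$ for all $k$. If it ends in $\sigma$, then $p_k=0^\infty=^*\sigma0^\infty$ for almost all $k$. So this is a $Bc^*$-learner.

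*ad $Ex_m$.* If $N$ returns no number on $0^\infty$, it fails. If $\sigma_{m+1}$ exists, then $N$ returns a number on $\sigma_0$ and afterwards changes its output at least $m+1$ times on the target, so it fails again. If the chain ends earlier, the argument for $Ex$ applies.

Each step of the chain adds the value 1 at most once. So both targets are binary and take the value 1 at most $m+1$ times. The IIM $Z$ of Section 2.2 learns them with at most $m+1$ mind changes, using only total and consistent hypotheses. This covers all types listed. □

*Proof of Theorem 6.* We need an $I$-scheme of singletons such that no $N$ is a $J$-learner for $F_N$ with respect to $\tau$. For the pairs listed in Lemma 9 take $F_N=\{f_\tau\}$. By the inclusions (1), the only other pairs with $I\setminus J\ne\emptyset$ are among the following.

- $(I,J)=(Cex,Cons)$. Use the scheme for $(Cex,Conf)$, since a consistent learner is conform.
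- $J=Total$ and $I\in U\cup\{Cons,Conf\}$. Use the scheme for $(I,Cex)$, since a $Total$-learner is a $Cex$-learner.
- $(I,J)=(Cex,Total)$. Assign to $N$ the class and the learner which the scheme for $(Cex,Conf)$ assigns to $N'$. This works by (2).

Let $D^*$ be given by Lemma 5. Its cores are singletons. By Lemma 5(2), no superset of $D^*$ belongs to $UniJ$. Lemma 5(3) gives the positive assertions. For the restricted model note that, by (1), $I=Total$ occurs only together with some $J=Ex_m$. □

*Proof of Theorem 7.* Use the construction for $Ex_m$. For $0\le j\le m+1$ keep the first $j$ occurrences of the value 1 in $f_1$ and replace any later ones by 0. Let $F_N$ consist of these at most $m+2$ functions. It contains $f_0$, $f_1$, and every function which $Z$ conjectures on one of its members. With $L_N=Z$ we therefore have a closed $Total$-scheme. By Lemma 9(1), $N$ does not $Ex_m$-learn $F_N$ in any hypothesis space. Apply Lemma 5. □

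*Proof of Theorem 8.* By the assumptions and (1), $J$ is $Cons$, $Conf$, $Ex$, or some $Ex_m$. Take $F_N=\{f_0,f_1\}$ from the construction for $J$, or from the one for $Conf$ if $(I,J)=(Cex,Cons)$. By Lemma 9 this is an $I$-scheme, and $N$ does not $J$-learn $F_N$ in any hypothesis space. Apply Lemma 5. □

## 6 Conclusions

The strong separations of [11] follow from one lemma on numberings, one fixed point argument, and five extension rules. The proof also explains two features of the results.

- Restricting the hypothesis space to $\varphi^d$ costs nothing, except for $Total$. The numbering of Lemma 3 differs from $\tau$ in at most one value per program, and totality is the only requirement this can violate.
- Two functions suffice against arbitrary hypothesis spaces. The constructions for $Cons$, $Conf$, $Ex$, and $Ex_m$ ask at most one yes-or-no question about the opponent's hypothesis space, and $f_0$, $f_1$ correspond to the two answers.

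## References

[1] Barzdin, J. (1974); Two Theorems on the Limiting Synthesis of Functions, *Theory of Algorithms and Programs*, Latvian State University, Riga 210:82–88 (in Russian).

[2] Blum, L.; Blum, M. (1975); Toward a Mathematical Theory of Inductive Inference, *Information and Control* 28:125–155.

[3] Case, J.; Chen, K.; Jain, S. (1992); Strong Separation of Learning Classes, *Journal of Experimental and Theoretical Artificial Intelligence* 4:281–293.

[4] Case, J.; Smith, C. (1983); Comparison of Identification Criteria for Machine Inductive Inference, *Theoretical Computer Science* 25:193–220.

[5] Freivalds, R.; Kinber, E.; Wiehagen, R. (1995); How Inductive Inference Strategies Discover Their Errors, *Information and Computation* 118:208–226.

[6] Gold, E. M. (1967); Language Identification in the Limit, *Information and Control* 10:447–474.

[7] Rogers, H. (1987); *Theory of Recursive Functions and Effective Computability*, MIT Press, Cambridge, Massachusetts.

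[8] Shoenfield, J. R. (1959); On Degrees of Unsolvability, *Annals of Mathematics* 69:644–653.

[9] Wiehagen, R. (1978); *Zur Theorie der algorithmischen Erkennung*, Diss. B, Humboldt University, Berlin (in German).

[10] Zilles, S. (2004); Separation of Uniform Learning Classes, *Theoretical Computer Science* 313:229–265.

[11] Zilles, S. (2005); Increasing the Power of Uniform Inductive Learners, *Journal of Computer and System Sciences* 70:510–538.
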